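# Positive Characteristic Sets for Binary Equal-Length Patterns with Unrestricted Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A telltale for a language $L$ is a finite subset of $L$ that lies in no smaller language of a given class. Mousawi and Zilles constructed linear-size telltales for erasing equal-length pattern languages over two letters, under conditions on both the terminal blocks and the relation between the variables. We remove the condition on the relation, weaken the one on the blocks, and show that substitutions of length at most three yield telltales, positive characteristic sets, and an equivalence test. The number three is optimal, and exponentially many words can be necessary. If consecutive terminal blocks $aa$ and $bb$ are admitted, then telltales have no computable size bound and equivalence is undecidable. We also obtain linear-size sets, optimal up to one word, for larger classes than were known before.

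## 1 Introduction

Patterns describe the common shape of a set of strings, and their learnability has been studied since the work of Angluin [1] and Shinohara [15]. In a relational pattern [6], the words substituted for certain variables must stand in a prescribed relation. This paper concerns the relation *equal length*, with empty substitutions allowed. For instance, if $x_1$ and $x_3$ are related, then $x_1aaax_2bbbx_3$ generates the words $w_1aaaw_2bbbw_3$ with $|w_1|=|w_3|$.

Over three or more letters, such languages are distinguished by a few short words. This was shown by Holte et al. [8] for non-erasing substitutions and by Mousawi and Zilles [12] for erasing ones. For the alphabet $\{a,b\}$, the main result of the latter paper [12, Theorem 6] gives linear-size telltales, obtained from substitutions of length at most two, under three conditions:

1. Every group of related variables meets every inner variable block at least twice.
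2. Every terminal block has length at least three.
3. No terminal block has the shape $a^nb$ or $ab^n$, up to exchanging the letters.

The authors asked whether these conditions can be removed. They later showed that some condition is needed, by exhibiting a language without a telltale whose pattern has the terminal blocks $aa$ and $b$ [13]. They also proved that patterns with at most two variable blocks are learnable. Jansen et al. [9] list the equivalence problem over two letters as open.

We determine what happens to telltales when the conditions are relaxed. Our results are the following.

(a) Condition 1 can be dropped if one uses substitutions of length at most three. Blocks $aa$ and $bb$ may be admitted too, provided that an $aa$ block and a $bb$ block are never consecutive. The resulting sets are telltales with respect to all equal-length patterns. They are also positive characteristic sets for their own class, and they decide equivalence with an arbitrary pattern (Theorem 1).

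(b) Linear size survives if "twice" is replaced by "once" in Condition 1 and the blocks $aa,bb$ are admitted freely. One word per group and one further word suffice (Theorem 4). Within this class we obtain positive characteristic sets of the same size and a polynomial-time learner, even without Condition 3 (Theorem 5). No size bound for positive characteristic sets over two letters was obtained in [12].

(c) In (a), three cannot be replaced by two, and the worst-case number of words is $2^{\Theta(|p|)}$. So the loss of linear size is unavoidable. Condition 3 cannot be dropped from (a), or from [12, Theorem 6], for any bound on the length of substitutions (Proposition 1, Theorems 6 and 7).

(d) The exception in (a) is necessary. With consecutive blocks $aa$ and $bb$, telltales still exist, but no computable function bounds their size, and equivalence is undecidable (Theorem 8).

The positive results of [12, 13] rely on words that can be matched to the pattern in only one way. Without Condition 1, a prescribed vector of lengths may admit no such word. Our main tool, Lemma 4, shows that the unavoidable ambiguity can be confined so that it does not depend on the lengths of the long substitutions.

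## 2 Notation and Preliminary Results

Throughout, $\Sigma=\{a,b\}$ and $0\in\mathbb N$. For a letter $\sigma$, the other letter is $\bar\sigma$. A word is *unary* if it lies in $a^+\cup b^+$, and *alternating* if it contains neither $aa$ nor $bb$. The *offset* of an occurrence of a factor is the number of letters before it.

If $Y$ occurs in $Ys$ at offset $d>0$, then $Y$ is a suffix of $Ys[1:d]$. Iterating gives the following fact, which we use freely, along with its mirror image:

$$Y\text{ occurs in }Ys\text{ at offset }d>0\ \Longrightarrow\ Y\text{ is a suffix of a power of }s[1:d].\tag{1}$$

### 2.1 Positive Characteristic Sets

Let $\mathcal L$ be a class of languages. A finite set $T\subseteq L$ is a *telltale* for $L$ with respect to $\mathcal L$ if no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$ [2].

Finite sets $C_L\subseteq L$, for $L\in\mathcal L$, form a family of *positive characteristic sets* if $C_L\subseteq L'$ and $C_{L'}\subseteq L$ together imply $L=L'$. This notion was introduced in [12], adapting [4]. Each $C_L$ is then a telltale with respect to $\mathcal L$.

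### 2.2 Relational Pattern Languages

A relational pattern $P=(p,R)$ consists of a string $p$ of letters and pairwise distinct variables, and a relation $R$ on the variables. For convenience we allow $p$ to be empty. The *groups* of $P$ are the classes of the equivalence relation generated by $R$.

The language $L(P)$ consists of the words obtained by replacing variables with possibly empty words, of equal length within each group. The subset $L(P,z)$ is obtained by using only words of length at most $z$. In [12], these sets are written $\varepsilon L_{len}(p,R)$ and $\varepsilon L_{len}(p,R,z)$. The class of all languages $L(P)$ is $\varepsilon\mathcal L_{len}$. Telltales refer to this class unless another is named.

A *skeleton* is a sequence $\omega=(\omega_1,\dots,\omega_n)$ of non-empty words, called *blocks*. Its *terminal word* is $t=\omega_1\cdots\omega_n$. We say that $P$ is *over* $\omega$ if

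$$p=\vec x_0\,\omega_1\,\vec x_1\cdots\omega_n\,\vec x_n$$

for possibly empty strings $\vec x_j$ of variables. The indices $0,\dots,n$ are the *gaps*, and $1,\dots,n-1$ are the *inner* gaps. The skeleton *of* $P$ is the one for which all inner gaps contain variables.

**Definition 1.** A non-empty word is *plain* if it is not of the form $\sigma^m\bar\sigma$ or $\sigma\bar\sigma^m$ with $m\ge0$. A skeleton is *plain* if all its blocks are. It is *tame* if, in addition, $\{\omega_j,\omega_{j+1}\}\ne\{aa,bb\}$ for all $j$. An inner gap $j$ is *critical* if $\omega_j\in\sigma^+$ and $\omega_{j+1}\in\bar\sigma^+$ for some $\sigma$. These terms apply to a pattern through its skeleton.

The only plain words shorter than three letters are $aa$ and $bb$. Every pattern satisfying Conditions 2 and 3 is tame. A concatenation of plain words is plain, since $\sigma^m\bar\sigma$ has no plain suffix and $\sigma\bar\sigma^m$ has no plain prefix.

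Extending the notation of [12], let $\mathcal P_{k,\ell}$ contain the patterns whose blocks have length at least $\ell$ and in which each group has at least $k$ variables in each inner gap.

We use the description of languages by monoids from [13], which builds on [8]. Fix $\omega$. A vector $v\in\mathbb N^{n+1}$ is a *split* of $w$ if $w=s_0\omega_1s_1\cdots\omega_ns_n$ for *fillers* $s_j$ with $|s_j|=v_j$. For a monoid $M\subseteq\mathbb N^{n+1}$, let $L_\omega(M)$ be the set of words with a split in $M$.

The *gap vector* of a group counts its variables in each gap. If $P$ is over $\omega$, then $L(P)=L_\omega(M)$, where $M$, the monoid of $P$, is generated by the gap vectors. Conversely, every finitely generated $M$ arises from a pattern. A non-zero element of a monoid is *irreducible* if it is not a sum of two non-zero elements. The irreducible elements generate the monoid. We write $\kappa(P)$ for their number in the monoid of $P$; it is at most the number of groups. Unit vectors are denoted by $e_j$.

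Given a word with a reference split $v$, we describe any split $x$ of it by the *displacements* $\delta_j=\sum_{i<j}(x_i-v_i)$. Thus $\omega_j$ moves $\delta_j$ places to the right, $\delta_0=\delta_{n+1}=0$, and

$$x_j=v_j+\delta_{j+1}-\delta_j\ge0.\tag{2}$$

We call the word *guarded* if $s_0$ avoids the first letter of $\omega_1$ and $s_n$ avoids the last letter of $\omega_n$. In that case $\delta_1\ge0\ge\delta_n$.

The first lemma refines the unambiguous substitutions in the proof of [12, Theorem 8].

**Lemma 1.** *Let all blocks of $\omega$ have length at least two. For each $v$ there is a word $W(v)$ with split $v$ such that every other split $x$ of $W(v)$ has $x_j=0$ at some critical gap $j$ with $v_j$ odd. In particular, $2v$ is the only split of $W(2v)$.*

*Proof.* The case $n=0$ is trivial. Otherwise choose the outer fillers so that the word is guarded. At a non-critical inner gap, let $s_j=\sigma^{v_j}$, where neither neighbouring block lies in $\sigma^+$. At a critical gap with $\omega_j\in\sigma^+$, let

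$$s_j=(\bar\sigma\sigma)^{\lfloor v_j/2\rfloor}\sigma^{v_j\bmod2}.$$

In both cases $\omega_{j+1}$ occurs in $s_j\omega_{j+1}$ only as a suffix. By induction from the left, all displacements are therefore non-negative.

If $x\neq v$, take the largest $j$ with $\delta_j>0$. Then $j<n$ and $\delta_{j+1}=0$, so $\omega_j$ occurs in $\omega_js_j$ at a positive offset. This is possible only if gap $j$ is critical, $v_j$ is odd, and the occurrence is a suffix. Hence $x_j=0$. ∎

All our lower bounds on the number of words come from the next lemma.

**Lemma 2.** *Let $L=L_\omega(N)$ for a monoid $N$. Let $E$ be a set of irreducible elements of $N$, each of which is the only split in $N$ of some word. Then every telltale for $L$ contains distinct words $w_y$, $y\in E$, such that $y$ is a split of $w_y$. This holds with respect to any class containing $L_\omega(N')$ for all finitely generated $N'\subseteq N$.*

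*Proof.* Choose one split in $N$ for each word of the telltale $T$, and let $N'$ be generated by these splits. Then $T\subseteq L_\omega(N')\subseteq L$, so $L_\omega(N')=L$. Hence $E\subseteq N'$. By irreducibility, each $y\in E$ is one of the chosen splits. ∎

## 3 Unrestricted Relations

Our main result makes no assumption on the relation of either pattern.

**Theorem 1.** *Let $P$ be tame and let $P'$ be any relational pattern. If $L(P,3)\subseteq L(P')$ and $L(P',3)\subseteq L(P)$, then $L(P)=L(P')$. In particular:*

1. *$L(P,3)$ is a telltale for $L(P)$ with respect to $\varepsilon\mathcal L_{len}$.*
2. *The sets $L(P,3)$ form a family of positive characteristic sets for the languages of tame patterns.*
3. *Equivalence of two patterns is decidable when at least one of them is tame.*

As in [12], we treat separately the possibility that the patterns have different terminal blocks and the comparison of patterns with common blocks.

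**Theorem 2.** *Let $P$ be plain, with skeleton $\omega$ and terminal word $t$. If $t\in L(P')$ and $L(P',2)\subseteq L(P)$, then $P'$ is over $\omega$.*

**Theorem 3.** *Let $P$ and $P'$ be over a tame skeleton $\omega$. If $L(P,3)\subseteq L(P')$, then $L(P)\subseteq L(P')$.*

Theorem 1 follows by applying Theorem 2, and then Theorem 3 in both directions. Its last statement uses that membership is decidable.

### 3.1 The Case of Different Terminal Blocks

The following argument condenses the substitutions used for [12, Lemma 10].

*Proof of Theorem 2.* The terminal word of $P'$ belongs to $L(P)$, so it has length at least $|t|$. Since $t\in L(P')$, it equals $t$. Suppose that variables of $P'$ cut some block $\omega_j=\alpha\beta$ between non-empty words $\alpha$ and $\beta$.

*Case 1.* Some letter $\sigma$ occurs in both $\alpha$ and $\beta$.

Replace every variable of $P'$ with $\bar\sigma$. The resulting word has as many letters $\sigma$ as $t$, so any split matches them in order to those of $t$. But the last $\sigma$ of $\alpha$ and the first $\sigma$ of $\beta$ are now farther apart than in $\omega_j$. Thus the word has no split with respect to $\omega$.

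*Case 2.* The words $\alpha$ and $\beta$ have no common letter.

Since $\omega_j$ is plain, we may assume that $\alpha$ ends with $aa$ and $\beta$ starts with $bb$. Replace the first variable at the cut with $ba$ and all other variables with $bb$. Let the last letter of $\alpha$ be the $k$th $a$ of $t$. The new word has just one additional $a$, so a split must match this letter to its $k$th or $(k+1)$st $a$. The former is followed by $ba$, and the latter is preceded by $b$. Again there is no split.

Both cases contradict $L(P',2)\subseteq L(P)$. ∎

### 3.2 The Case of Common Terminal Blocks

A unary block can slide by one position and an alternating block by two. Doing so frees letters that a neighbouring block may use. We first find fillers that keep such movements from spreading.

For a plain word $Y$, put $\pi(Y)=1$ if $Y$ is unary, $\pi(Y)=2$ if it is alternating, and $\pi(Y)=0$ otherwise.

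**Lemma 3.** *Let $Y,Z$ be plain with $\{Y,Z\}\ne\{aa,bb\}$. Let $\eta$ be a suffix of $Y$ with $|\eta|\le\pi(Y)$, and $\zeta$ a prefix of $Z$ with $|\zeta|\le\pi(Z)$. Call a word $s$* right-tight *if $Y$ occurs in $Ys\zeta$ only as a prefix, and* left-tight *if $Z$ occurs in $\eta sZ$ only as a suffix.*

1. *Some letter is right-tight, and some letter is left-tight.*
2. *For each $d\ge2$, some word of length $d$ is both right-tight and left-tight.*

*Proof.* For Statement 1, we may assume that $\zeta$ is a prefix of $ab$. If $a$ is not right-tight, then by (1) and plainness, $Y\in a^+$ or $Y$ ends with $aab$. If $b$ is not right-tight, then $Y\in b^+$ or $Y$ ends with $aba$ or $bab$. These conclusions are incompatible. The claim about left-tightness is symmetric.

For Statement 2, it suffices to take $|\eta|=\pi(Y)$ and $|\zeta|=\pi(Z)$. Up to reversal and exchange of the letters, there are six cases.

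*Case 1.* $\pi(Y)=\pi(Z)=0$. Take $s=a^d$ and apply (1).

*Case 2.* Both words are alternating. Take $s=\sigma\tau^{d-1}$, where $\sigma$ is the last letter of $Y$ and $\tau$ is the first letter of $Z$. Then $\eta s\zeta=\bar\sigma\sigma\sigma\tau^d\bar\tau$ has no alternating factor of length three. A second occurrence of $Y$ or $Z$ would supply one.

*Case 3.* $\pi(Y)=0$ and $Z$ is alternating, with $\zeta=ab$. Every unary filler is left-tight. A second occurrence of $Y$ in $Ya^dab$ forces $Y$ to end with $aab$. One in $Yb^dab$ forces it to end with $bba$ or $bab$. So $a^d$ or $b^d$ is right-tight.

*Case 4.* $Y$ is not unary and $Z\in a^+$. If $Y$ does not end with $bba$, then $b^d$ is right-tight. It is also left-tight, since $\eta$ does not contain $aa$. If $Y$ ends with $bba$, then $\eta=\varepsilon$, and we take the alternating word $s$ of length $d$ ending with $b$. This word is left-tight. It is right-tight because $ba\,s\,a$ does not contain $bb$.

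*Case 5.* $Y,Z\in a^+$. Take $s=b^d$. It is tight on both sides because $|\eta|=|\zeta|=1$ and $|Y|,|Z|\ge2$.

*Case 6.* $Y\in b^+$, $Z\in a^+$, and $|Z|\ge3$. Take $s=a^{d\bmod2}(ab)^{\lfloor d/2\rfloor}$. The word $sa$ starts with $a$ and avoids $bb$. The word $bs$ ends with $b$ and avoids $aaa$. So $s$ is tight on both sides. ∎

Fillers of length one need not be tight on both sides, and the movements they permit can propagate through many blocks. The next lemma controls these movements.

**Lemma 4.** *Let $\omega$ be tame, and let $v,\tilde v$ satisfy $\min(v_j,2)=\min(\tilde v_j,2)$ for all $j$. For every word $w$ with split $v$, there is a word $\tilde w$ with split $\tilde v$ such that, whenever $x$ is a split of $\tilde w$, the vector $x+v-\tilde v$ is a split of $w$.*

*Proof.* The case $n=0$ is trivial. Let $n\ge1$ and $w=s_0\omega_1\cdots\omega_ns_n$ with $|s_j|=v_j$.

We define numbers $\rho_n,\dots,\rho_1$ recording certain movements to the right. Write $\zeta_j$ for the prefix of $\omega_j$ of length $\rho_j$, and put $\rho_n=0$. For $j<n$, suppose that

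$$s_j=\varepsilon,\qquad\text{or}\qquad s_j\text{ is a letter }\sigma\text{ and }\omega_{j+1}\in\bar\sigma^+.$$

Then let $\rho_j$ be the largest offset of an occurrence of $\omega_j$ in $\omega_js_j\zeta_{j+1}$. In all other cases put $\rho_j=0$.

We have $\rho_j\in\{0,\pi(\omega_j)\}$, by downward induction. Indeed, in the displayed situation $s_j\zeta_{j+1}$ is empty, a letter, or two different letters. By (1), offset one makes $\omega_j$ unary and offset two makes it alternating.

Define $\lambda_1,\dots,\lambda_n$ symmetrically, writing $\eta_j$ for the suffix of $\omega_j$ of length $\lambda_j$. Thus $\lambda_1=0$. If $s_j=\varepsilon$, or if $s_j=\sigma$ and $\omega_j\in\bar\sigma^+$, then $\lambda_{j+1}$ is the largest number of letters following an occurrence of $\omega_{j+1}$ in $\eta_js_j\omega_{j+1}$. Otherwise $\lambda_{j+1}=0$. Again $\lambda_j\in\{0,\pi(\omega_j)\}$.

Tightness at an inner gap $j$ now refers to $(Y,Z,\eta,\zeta)=(\omega_j,\omega_{j+1},\eta_j,\zeta_{j+1})$. Call the gap *linked* if $\rho_j>0$ or $\lambda_{j+1}>0$. A linked gap has $\tilde v_j=v_j\le1$, and we put $\tilde s_j=s_j$.

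*Claim 1.* Every unlinked inner gap $j$ has a filler $\tilde s_j$ of length $\tilde v_j$ with one of the following properties.

- (S) $\tilde s_j$ is both right-tight and left-tight.
- (K) $\tilde s_j=s_j$ is a letter. It is right-tight if $\lambda_j=0$, and it is left-tight if $\rho_{j+1}=0$.

*Proof of Claim 1.* If $v_j\ge2$, then $\tilde v_j\ge2$, and Lemma 3 gives (S). If $v_j=0$, then $\rho_j=\lambda_{j+1}=0$ says exactly that $\varepsilon$ satisfies (S).

Suppose that $s_j=\sigma$ violates (K). By symmetry, assume that $\lambda_j=0$ and $\sigma$ is not right-tight. Then $\bar\sigma$ is right-tight by Lemma 3. Moreover $\omega_{j+1}\notin\bar\sigma^+$, since otherwise $\rho_j>0$. As $\eta_j=\varepsilon$, the letter $\bar\sigma$ is left-tight as well, so it satisfies (S). □ *(Claim 1.)*

Choose outer fillers of lengths $\tilde v_0,\tilde v_n$ so that $\tilde w=\tilde s_0\omega_1\cdots\omega_n\tilde s_n$ is guarded. Fix a split $x$ of $\tilde w$, with displacements $\delta_j$ relative to $\tilde v$.

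*Claim 2.* For $1\le j\le n$ we have $\delta_j\le3$, and $\delta_j\le\rho_j$ if $\lambda_j=0$. Symmetrically, $\delta_j\ge-3$, and $\delta_j\ge-\lambda_j$ if $\rho_j=0$.

*Proof of Claim 2.* We prove the upper bounds by downward induction, starting from $\delta_n\le0$. Let $j<n$.

*Case 1.* $\lambda_{j+1}>0$ and $s_j=\varepsilon$.

By definition, $\lambda_j\ge\lambda_{j+1}>0$. So we only need $\delta_j\le\delta_{j+1}\le3$, which follows from (2).

*Case 2.* $\lambda_{j+1}>0$ and $s_j=\sigma$.

Here $\omega_j\in\bar\sigma^+$, and $\omega_{j+1}$ is a prefix of a power of $\sigma$ or of $\bar\sigma\sigma$. As $\omega_{j+1}$ is plain, the text after $\omega_j$ in $\tilde w$ starts with $\sigma\sigma\sigma$ or $\sigma\bar\sigma\sigma\bar\sigma$. No occurrence of $\bar\sigma\bar\sigma$ ends within the first four letters of this text. Since $\delta_j\le1+\delta_{j+1}\le4$, it follows that $\delta_j\le0$.

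*Case 3.* $\lambda_{j+1}=0$.

Now $\delta_{j+1}\le\rho_{j+1}$. So, if $\delta_j>0$, then $\omega_j$ occurs in $\omega_j\tilde s_j\zeta_{j+1}$ at offset $\delta_j$. If the gap is linked, then $\rho_j>0$, and the definition of $\rho_j$ gives $\delta_j\le\rho_j$. If $\tilde s_j$ is right-tight, then $\delta_j\le0$. Otherwise (K) holds with $\lambda_j>0$, and $\delta_j\le1+\rho_{j+1}\le3$. □ *(Claim 2.)*

Call the outer gaps and the unlinked gaps satisfying (S) *sealed*. At a sealed inner gap, $\lambda_{j+1}=\rho_j=0$. Case 3 and its mirror image therefore give $\delta_j\le0\le\delta_{j+1}$. These inequalities also hold at the outer gaps. At every unsealed gap, $\tilde s_j=s_j$.

Let $j<k$ be consecutive sealed gaps. The factor $\omega_{j+1}s_{j+1}\cdots s_{k-1}\omega_k$ is common to $w$ and $\tilde w$. Since $\delta_{j+1}\ge0\ge\delta_k$, the split $x$ places $\omega_{j+1},\dots,\omega_k$ inside this factor. We can therefore place them in the same way in $w$. Doing so for all such factors gives a split of $w$ with the same displacements, now relative to $v$. By (2), this split is $x+v-\tilde v$. ∎

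*Proof of Theorem 3.* Let $g_1,\dots,g_m$ be the gap vectors of $P$, and let $M'$ be the monoid of $P'$. Each $W(2g_i)$ belongs to $L(P,3)$, so Lemma 1 gives $2g_i\in M'$.

Let $w\in L(P)$ have the split $v=\sum c_ig_i$. Put $\tilde c_i=c_i$ if $c_i\le3$. Otherwise let $\tilde c_i\in\{2,3\}$ have the parity of $c_i$. Then $\tilde v=\sum\tilde c_ig_i$ satisfies $v-\tilde v\in M'$. Wherever $v$ and $\tilde v$ differ, both entries are at least two.

Take $\tilde w$ from Lemma 4. It belongs to $L(P,3)$, so it has a split $x\in M'$. Then $x+(v-\tilde v)\in M'$ is a split of $w$, and hence $w\in L(P')$. ∎

## 4 Sets of Linear Size

The next theorem strengthens [12, Theorem 6] while keeping linear size. It restricts the relation only at critical gaps, and each word of its telltale uses at most one group, with substitutions of length one.

**Theorem 4.** *Let $P$ be plain, with terminal word $t$ and monoid $M$. Suppose that every group meets every critical gap. Then*

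$$T=\{t\}\cup\{W(g)\mid g\text{ is irreducible in }M\}$$

*is a telltale for $L(P)$ with respect to $\varepsilon\mathcal L_{len}$. It has at most $\kappa(P)+1$ words, each of length at most $|p|$. Every telltale for $L(P)$ has at least $\kappa(P)$ words.*

*Proof.* Suppose $T\subseteq L(P')\subseteq L(P)$. By Theorem 2, $L(P')=L_\omega(M')$ for some monoid $M'$, where $\omega$ is the skeleton of $P$.

If $0\ne x\in M'$, then $W(2x)\in L(P)$, so $2x\in M$. Hence $x$ is positive at all critical gaps. By Lemma 1, a split of $W(g)$ in $M'$ must therefore equal $g$, for every irreducible $g\in M$. Thus $M\subseteq M'$, and the languages are equal.

For the same reason, $g$ is the only split of $W(g)$ in $M$. Lemma 2 gives the lower bound. ∎

When the competing patterns also have every group in every inner gap, the shapes of the blocks no longer matter.

**Theorem 5.** *There is a polynomial-time algorithm with the following property. For each $P\in\mathcal P_{1,2}$ there is a set $C_P\subseteq L(P)$ of at most $\kappa(P)+1$ words, each of length at most $|p|$, such that the algorithm outputs a pattern for $L(P)$ on every finite input $T$ with $C_P\subseteq T\subseteq L(P)$.*

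*The sets $C_P$ form a family of positive characteristic sets for the languages of $\mathcal P_{1,2}$. In any such family, the set for $L(P)$ has at least $\kappa(P)$ words.*

*Proof.* Let $\omega,t,M$ belong to $P$. If $M=\{0\}$, put $C_P=\{t\}$.

Otherwise, for a split $v$, let $\operatorname{pos}(v)$ be the tuple of positions that it assigns to the letters of $t$. Among the non-zero elements of $M$ with least entry sum, choose $g^*$ with lexicographically largest $\operatorname{pos}(g^*)$. This element is irreducible. Let $U$ be a word with split $g^*$ in which each filler $s_j$, $j<n$, avoids the first letter of $\omega_{j+1}$. The leftmost embedding of $t$ as a subsequence of $U$ is then $\operatorname{pos}(g^*)$. Put

$$C_P=\{t,U\}\cup\{W(g)\mid g\ne g^*\text{ is irreducible in }M\}.$$

The algorithm first finds $t$ as the shortest word of $T$, and outputs $t$ if there is no other word.

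Next, it computes the leftmost embedding of $t$ in each word of the second smallest length, and takes the lexicographically largest of these tuples. A leftmost embedding is componentwise at most $\operatorname{pos}(v)$ for every split $v$ of the word. Since $U\in T$, the result is $\operatorname{pos}(g^*)$. All inner entries of $g^*$ are positive, so the maximal runs of consecutive positions reveal $\omega$. Together with the word length, they also reveal $g^*$.

Finally, the algorithm considers each word of $T\setminus\{t\}$ that has exactly one split with all inner entries positive, and records that split. Dynamic programming does this in polynomial time. The output is a pattern whose gap vectors are $g^*$ and the recorded splits.

All non-zero elements of $M$ have positive inner entries, so every recorded split lies in $M$. By Lemma 1, every irreducible $g\ne g^*$ is recorded. Thus the output generates $L(P)$.

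If $C_P\subseteq L(P')$ and $C_{P'}\subseteq L(P)$, running the algorithm on $C_P\cup C_{P'}$ shows that $L(P)=L(P')$. The lower bound follows from Lemmas 1 and 2, since finitely generated submonoids of $M$ again give patterns in $\mathcal P_{1,2}$. ∎

## 5 Limits of the Main Result

We begin with the length and the number of the substitutions in Theorem 1. Both arguments use the sliding of a unary block, which also underlies the counterexample in [13]. If gap $j$ is critical and its filler is a single letter, then one of the two neighbouring blocks can slide over that letter. Hence:

$$\text{a word with split }v\text{ and }v_j=1\text{ also has split }v-e_j+e_{j-1}\text{ or }v-e_j+e_{j+1}.\tag{3}$$

**Proposition 1.** *For $P=(x_1a^3x_2b^3x_3,\emptyset)$, the set $L(P,2)$ is not a telltale.*

*Proof.* Let $P'=(x_1a^3y_1y_2b^3x_3,\{(y_1,y_2)\})$. By (3), $L(P,2)\subseteq L(P')\subseteq L(P)$. The word $a^3\,bba\,b^3\in L(P)$ has only the split $(0,3,0)$, so it is not in $L(P')$. ∎

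The telltale $L(P,3)$ has at most $15^{|p|}$ words. This is optimal up to the constant in the exponent.

**Theorem 6.** *For all $\ell,c\ge3$ there is a tame pattern of length $(5\ell+72)c$, with all blocks of length $\ell$, for which every telltale has at least $2^c$ words. This holds even with respect to the languages of tame patterns.*

*Proof.* Let $\omega=(a^\ell,b^\ell,a^\ell,\dots)$ have $5c$ blocks. Reading subscripts modulo $5c$, let $M$ be generated by the $18c$ vectors

$$g(i,\mu,\nu,\alpha)=e_{5i+\mu}+e_{5(i+1)+\nu}+2e_{5i+3+\alpha},$$

where $0\le i<c$, $\mu,\nu\in\{0,1,2\}$, and $\alpha\in\{0,1\}$. The corresponding pattern has the stated length. Consider the monoid

$$N=\{v\in M\mid v_{5i+1}\ne1\text{ for all }i\}.$$

If $v\in M$ and $v_{5i+1}=1$, then both vectors in (3), for $j=5i+1$, lie in $M$. To see this, change $\mu$ or $\nu$ in the one summand that contributes to this entry. Repeating the step for each such entry shows that $L_\omega(M)=L_\omega(N)$.

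For $\alpha\in\{0,1\}^c$, put

$$y_\alpha=\sum_i g(i,1,1,\alpha_i)=\sum_i(2e_{5i+1}+2e_{5i+3+\alpha_i})\in N.$$

This is the only way of writing $y_\alpha$ as a sum of generators. The entries $5i+3$ and $5i+4$ force exactly one generator for each $i$ and fix its last parameter. The zero entries $5i$ and $5i+2$ force $\mu=\nu=1$.

The summands correspond to the edges of a cycle on the gaps $5i+1$. Every proper non-empty subsum thus has entry one at some such gap. So $y_\alpha$ is irreducible in $N$. Its entries are even, and Lemmas 1 and 2 give the bound.

Submonoids of $N$ yield tame patterns, since unused gaps merely merge plain blocks of length at least three. This proves the last assertion. ∎

Next we show that plainness cannot be dropped, however strong the other conditions are made. In particular, the condition on shapes cannot be removed from Theorems 6 and 7 of [12], which answers a question posed there.

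**Theorem 7.** *For all $k,\ell,z\ge1$, there is a pattern $P\in\mathcal P_{k,\ell}$ with two terminal blocks such that $L(P,z)$ is not a telltale with respect to $\varepsilon\mathcal L_{len}$.*

*Proof.* Choose $h>\max(k,z)$ and $m>\max(h,\ell)$. Let $\omega=(a^mb,\,ab^m)$. The gap vectors of $P$ are $v=(0,2h,0)$ and, for $1\le j<h$, the vectors

$$(i,\,2hj-i,\,0)\quad(1\le i\le h),\qquad(0,\,2hj-i,\,i)\quad(1\le i\le2hj-h+1).$$

All middle entries are at least $h-1$, so $P\in\mathcal P_{k,\ell}$. Let $M$ be its monoid.

Let $\omega'=(a^m,b,a,b^m)$. Let $M'$ be generated by

$$r_j=(0,h,2hj-h,0,0),\qquad r'_j=(0,0,h-1,2hj-h+1,0)\qquad(1\le j<h),$$

together with all $(x_0,0,x_1,0,x_2)$ such that $x_0+x_2>0$ and $(x_0,x_1,x_2)$ is a combination of the gap vectors of $P$ with coefficients at most $z$. Put $L'=L_{\omega'}(M')$.

To verify $L(P,z)\subseteq L'$, we only need to consider the splits $jv$ with $1\le j\le z$. A word with such a split has the $\omega'$-split $r_j$ if the $h$th letter of its middle filler is $b$, and $r'_j$ otherwise.

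To verify $L'\subseteq L(P)$, let a word have the $\omega'$-split $x\in M'$. Using the first $b$ after the block $a^m$ and the last $a$ before the block $b^m$, we obtain an $\omega$-split

$$(x_0+i,\ x_1+x_2+x_3-i-i',\ x_4+i'),\qquad0\le i\le x_1,\quad0\le i'\le x_3.$$

When $x$ is a generator of $M'$, every vector of this form lies in $M$. The same follows for sums by distributing $i$ and $i'$ among the summands.

Finally, consider $w=a^mb\,s\,ab^m$ with $s=(b^{h-1}a)^{2h}$. It has the split $hv$, so $w\in L(P)$. The words $a^m$ and $b^m$ occur only at the two ends of $w$. A split of $w$ in $M'$ would therefore be a sum of $c$ vectors $r_j,r'_j$ whose indices add up to $h$. In particular, $2\le c\le h$.

If some $r_j$ is used, the block $b$ lands on a position of $s$ divisible by $h$, which holds $a$. Otherwise the block $a$ lands on position $c(h-1)+1$ of $s$, which is not divisible by $h$ and holds $b$. Hence $w\notin L'$. ∎

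It remains to consider the plain patterns that are not tame. The proof of the following theorem is given in the appendix.

**Theorem 8.**

1. *The language of every plain pattern has a telltale with respect to $\varepsilon\mathcal L_{len}$.*
2. *No computable function of $|p|$ bounds the number of words required, or the length of the words required. This holds even with respect to the languages of plain patterns.*
3. *Equivalence of plain patterns is undecidable.*

## 6 Conclusions

For plain patterns over two letters, three worst-case behaviours occur.

| Assumption | Length of substitutions needed | Words in a smallest telltale |
|---|---|---|
| Every group meets every critical gap | $1$ | $\kappa(P)$ or $\kappa(P)+1$ |
| Tame, any relation | $3$ | exponential in the pattern length |
| Plain, any relation | no computable bound | finite, with no computable bound |

Patterns that are not plain are understood only in part. Theorem 5 handles $\mathcal P_{1,2}$ with respect to itself, while Theorem 7 shows that bounded substitutions fail for this class against arbitrary competitors. We do not settle whether bounded substitutions give positive characteristic sets within $\mathcal P_{0,3}$, where both the relation and the shapes of the blocks are unrestricted.

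## Appendix A. Proof of Theorem 8

*Proof of Statement 1.* Let $L=L_\omega(M)$ be the language of a plain pattern with gap vectors $g_1,\dots,g_m$, and suppose that $L$ has no telltale. We can then choose, successively, languages $L_k\subsetneq L$ in $\varepsilon\mathcal L_{len}$ and words $w_k\in L\setminus L_k$ such that $L_k$ contains $t$, all $W(2g_j)$, and $w_1,\dots,w_{k-1}$.

By Theorem 2, $L_k=L_\omega(M_k)$ for some monoid $M_k$. By Lemma 1, all $2g_j$ belong to $M_k$, and $2x\in M$ for every $x\in M_k$.

Since $w_1$ has finitely many splits, one of them lies in infinitely many later $M_k$. Discard the other later indices and repeat with the next remaining word. After renumbering, each $w_i$ has a split $x_i$ that lies in all $M_k$ with $k>i$.

Write $2x_i=\sum_jc_{ij}g_j$. Dickson's lemma [5] says that every infinite sequence in $\mathbb N^m$ has a term that is componentwise at most a later term. Apply it to an infinite subsequence on which the coefficients are fixed modulo four. This gives $i<k$ with $c_{kj}-c_{ij}\in4\mathbb N$ for all $j$. Then $x_k-x_i$ is a sum of vectors $2g_j$. Hence $x_k\in M_k$, contradicting $w_k\notin L_k$. ∎

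*Proof of Statements 2 and 3.* We follow a familiar scheme for pattern languages [10, 14], in which every faulty encoding of a computation admits an alternative match. Here it must be realised with equal lengths and plain blocks alone. We use two classical facts.

- It is undecidable whether a deterministic two-counter machine halts when started with empty counters [11].
- Every Presburger-definable subset of $\mathbb N^k$ is, effectively, a finite union of *linear sets* $\xi+\langle\Pi\rangle$, where $\langle\Pi\rangle$ is the monoid generated by a finite set $\Pi$ of non-zero vectors [7].

**Encoding a computation.** Fix a machine with states $0,\dots,Q-1$ and initial state $0$. In the manner of Conway [3], encode state $s$, counter values $k_1,k_2$, and time $d$ by $2^{k_1}3^{k_2}5^s7^d$. A step multiplies the code by a rational number other than $1$, which depends only on the code modulo $6\cdot5^Q$.

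This gives a partial function $f$ on the positive integers, without fixed points and with a Presburger-definable graph. The orbit $O$ of $1$ under $f$ is finite exactly when the machine halts. In that case $\max O$ exceeds the running time.

Consider a sequence $c_0,\dots,c_{m-1}$ of words of length three, called *cores*, with $m\ge2$. It is *correct* if all cores lie in $\{aba,bab\}$ and the set $I=\{i\mid c_i=aba\}$ satisfies $1\in I$ and $f(I)\subseteq I$. A correct sequence of length $m$ exists if and only if $O\subseteq\{0,\dots,m-1\}$.

A sequence over $\{aba,bab\}$ is incorrect exactly when one of the following holds:

- $c_1=bab$;
- $c_i=aba$ and $f(i)\ge m$ for some $i$;
- $c_i=aba$ and $c_{f(i)}=bab$ for some $i$ with $f(i)<m$.

Describe a selection of $h$ cores by the vector in $\mathbb N^{h+1}$ counting the other cores before, between, and after them. The conditions on indices above are Presburger-definable in this vector, once the last is separated into the cases $f(i)<i$ and $f(i)>i$.

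We can thus compute finitely many *tests* expressing these faults. A test $\tau$ consists of $h\in\{1,2\}$ *probes* from $\{aba,bab\}$ and a linear set $\xi_\tau+\langle\Pi_\tau\rangle$ of selections. A sequence *fails* $\tau$ if some selection from this set describes cores of the sequence that equal the probes, in order.

We add four *format tests*. Each has one probe, $aa$ or $bb$, to be found at the start or at the end of the selected core, and has the linear set $\mathbb N^2$. A sequence of cores is now correct if and only if it fails no test.

**The pattern.** The skeleton starts with $\omega_1=bb$ and $\omega_2=aa$, which serve as the probes of the format tests. Then comes a *spacer* $\omega_3=aba$. For each remaining test, append its probes and another spacer $aba$. Let $\omega_r$ be the last spacer, and finish with

$$\omega_{r+1}=aa,\qquad\omega_{r+2}=bb,\qquad\omega_{r+3}=\omega_{r+4}=\omega_{r+5}=a^4.$$

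Every pattern over this skeleton is plain. Put

$$H=\omega_1\cdots\omega_r,\qquad s^*=(baba)^ra,\qquad D=4r+1,\qquad K=D+4,\qquad q=2K+3.$$

Then $|s^*|=D$ and $|H|\le K$. Define

$$v=2qe_r+De_{r+1}+e_{r+3},\qquad u_1=qe_r+e_{r+4},\qquad u_2=qe_r+e_{r+5},$$

and let $y_{ij}=v+iu_1+ju_2$. A word with split $y_{ij}$ has the form

$$H\,F\,aa\,s\,bb\,a^4s'a^4s''a^4s''',\tag{4}$$

where $|F|=qm$ for $m=i+j+2$, and $s,s',s'',s'''$ have lengths $D,1,i,j$. Cut $F$ into $m$ pieces of length $q$, and regard the middle three letters of each piece as its core. The places of the blocks displayed in (4) are their *homes*.

For a test $\tau$ and a selection $\xi$, define a vector $V_\tau(\xi)$ as follows. Use the layout (4), with the number of cores specified by $\xi$, with $s=s^*$, and with $s''=s'''=\varepsilon$. Place the blocks by these rules.

- The blocks before the probes of $\tau$ stay at home.
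- The probes go to their prescribed places in the selected cores.
- The later blocks up to $\omega_r$ are *parked*: $\omega_2$ on the $aa$ after $F$, and $\omega_k$, for $k\ge3$, on its occurrence in the $(k-1)$st copy of $baba$ in $s^*$.
- The block $\omega_{r+1}$ goes to the last two letters of $s^*$, and all later blocks stay at home.

Let $V_\tau(\xi)$ be the vector of gap lengths of this placement. Then

$$V_\tau(\xi+\xi')=V_\tau(\xi)+q\,\iota_\tau(\xi'),$$

where $\iota_\tau$ writes its argument into the gaps adjacent to the probes of $\tau$.

Let $M$ be generated by the following vectors.

- *Bases:* $v$; the *shifted* bases $v+d(e_r-e_{r+1})$ for $1\le d<D$ and $v+d(e_{r+2}-e_{r+1})$ for $1\le d\le D$; and $V_\tau(\xi_\tau)$ for each test $\tau$.
- *Periods:* $u_1$, $u_2$, $e_{r+4}$, $e_{r+5}$; and $q\,\iota_\tau(\xi)$ for each test $\tau$ and each $\xi\in\Pi_\tau$.

Below, a *sum* means a formal sum of these generators, without regard to order.

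*Claim 1.* If there is no correct sequence of length $i+j+2$, then every word with split $y_{ij}$ has a split given by a sum that does not use $v$.

*Proof of Claim 1.* Write the word as in (4). Suppose that $aa$ occurs in $aa\,s$ at an offset $d$ with $1\le d<D$, or that $bb$ occurs in $s\,bb$ other than as a suffix. Then $v$ can be replaced by a shifted base.

Otherwise $a\,s[1:D-1]$ is alternating and $s$ ends with $a$, so $s=s^*$. The cores fail some test $\tau$, at a selection $\xi\in\xi_\tau+\langle\Pi_\tau\rangle$. Hence $V_\tau(\xi)+ie_{r+4}+je_{r+5}$ is a split of the required kind. □ *(Claim 1.)*

*Claim 2.* If there is a correct sequence of length $m=i+j+2$, then there is a word $w$ such that $v+iu_1+ju_2$ is the only sum giving a split of $w$.

*Proof of Claim 2.* In (4), let $F$ be the concatenation of the words $b^Kc_kb^K$ for a correct sequence $c_0,\dots,c_{m-1}$. Let $s=s^*$ and $s',s'',s'''\in b^*$. Consider any sum that gives a split of this word $w$.

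The word $B=HFaas^*bb$ avoids $a^4$ and ends with $b$. The rest of $w$ contains exactly twelve letters $a$. So the last three blocks are at home, and all other blocks lie in $B$. Entry $r+3$ of the split is one, so the sum has exactly one base.

The periods vanish in gaps $r+1$ and $r+2$. The base therefore determines the places of $\omega_{r+1}$ and $\omega_{r+2}$. Now $aa$ occurs in $aa\,s^*$ only at offsets $0$ and $D$, and $bb$ occurs in $s^*bb$ only as a suffix. This excludes the shifted bases.

Number the positions so that $F$ starts at $0$. In gaps $0,\dots,r$, all entries of periods are multiples of $q$. Thus each of $\omega_1,\dots,\omega_r$ has the same position modulo $q$ as under the base alone. The cores occupy the residues $K,K+1,K+2$. The positions of $H$ and of $aa\,s^*bb$ have pairwise distinct residues, different from these three. Outside its cores, $F$ contains only $b$. Two conclusions follow.

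(i) A probe that the base puts into a core lies in a core.

(ii) A spacer that the base leaves at home, or parks, is at home or parked, respectively. Indeed, it starts with $a$, and every other position of $B$ with the same residue holds $b$.

By (i), the base does not belong to a format test. Suppose that it belongs to another test $\tau$. By (ii), the spacer before its probes is at home and the spacer after them is parked. So the periods contribute nothing before the first of these spacers, and nothing between the second and $\omega_{r+3}$. Apart from $e_{r+4}$ and $e_{r+5}$, only periods of $\tau$ can then occur. The split therefore exhibits a failure of $\tau$, contradicting correctness.

Hence the base is $v$. By (ii), $\omega_r$ is at home, so no period of a test occurs. Entry $r$ of the split equals $qm$, so exactly $i+j$ summands are $u_1$ or $u_2$. The last two entries are $i$ and $j$, which forces the sum to be $v+iu_1+ju_2$. □ *(Claim 2.)*

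**The size of telltales.** Suppose that the machine halts, and put $k=\max O-1$. A correct sequence of length $i+j+2$ exists exactly when $i+j\ge k$.

Call a sum *admissible* unless it is $v+iu_1+ju_2$ with $i+j<k$. Adding two admissible sums gives an admissible sum, so their values form a monoid $N$. By Claim 1, $L_\omega(N)=L_\omega(M)$.

Let $i+j=k$. By Claim 2, $y_{ij}$ is the only split in $N$ of some word, and it is the value of only one sum. If this sum is divided into two non-empty parts, the part containing $v$ is not admissible. So $y_{ij}$ is irreducible in $N$.

By Lemma 2, every telltale for $L_\omega(M)$ contains $k+1=\max O$ words, each longer than $\max O$. This also holds with respect to the languages of plain patterns. The pattern is computable from the machine, so a computable bound on either quantity would bound the running time of halting machines. This is impossible, and Statement 2 follows.

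**Equivalence.** Let $M'$ be generated by the generators other than $v$, the vector $3v$, and all $v+g$ for generators $g\notin\{u_1,u_2\}$, including $g=v$. Its elements are exactly the values of the sums that are not of the form $v+iu_1+ju_2$.

If the machine does not halt, Claim 1 gives $L_\omega(M')=L_\omega(M)$. If it halts, Claim 2 gives a word in $L_\omega(M)\setminus L_\omega(M')$. Plain patterns for both languages are computable from the machine, which proves Statement 3. ∎
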